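\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\vec#1{\boldsymbol{#1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\pf}[1]{\medskip\noindent{\it Proof of #1}:\ }
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A sharp maximal inequality and a divergence example for backfitting with three or more covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how far the pointwise theory of backfitting extends beyond two covariates.
For $D\ge3$ square integrable components and an arbitrary design, the largest error of a population backfitting component over the first $L$ sweeps has $L_2$ norm $O((\log L)^{1/2-1/D})$.
A bound of the same order holds for the influence of the initial value on penalized $B$-spline backfitting, in every sample for which the algorithm is defined.
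Both orders are attained by designs, depending on $L$, with uniform marginals and a density between $1/L$ and $L$.
For every $D\ge3$ we also construct a singular design with identifiable linear components, under which the population iterates converge in mean square but are unbounded at almost every point.
This is known to be impossible for $D=2$, and we show that it is impossible for any $D$ when the design has a joint density.
\end{abstract}

{\it key words:} Additive model; Almost everywhere convergence; Backfitting algorithm; Maximal inequality; Penalized spline.

\section{Introduction}

In additive regression, responses are related to $D$ covariates through
$$
y_i=f_1(x_{i1})+\cdots+f_D(x_{iD})+\varepsilon_i,\qquad i=1,\ldots,n.
$$
The components are commonly fitted by backfitting, which smooths the partial residuals against each covariate in turn.
One pass through the covariates will be called a sweep.
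Since the fitted curves are read point by point, it is natural to ask how their values behave from sweep to sweep.

Buja et al.\ (1989) proved convergence in a fixed sample for a class of symmetric smoothers.
Breiman and Friedman (1985) and Mammen et al.\ (1999) studied the algorithm in function spaces, under conditions on the design that make the relevant operators compact.

Yoshida and Naito (2011) considered penalized $B$-splines with $D=2$.
Their argument begins with the assertion that the initial value is forgotten at each fixed point.
It uses a closed form of the iterates, and they identify the lack of such a form as the obstacle to treating $D\ge3$.
Their stated rate needs correction (see Section 4.1), and we do not use their results.
Our subject is the question they raise: whether the pointwise behavior of the bivariate algorithm persists with more covariates.

For $D=2$, the population errors are generated by powers of a self-adjoint Markov operator.
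Under every design they converge almost everywhere, and their supremum over all sweeps is square integrable (Burkholder and Chow (1961), Stein (1961)).
Delyon and Delyon (1999) extended almost everywhere convergence to products of any number of conditional expectations.
Backfitting residuals, however, are generated by the complementary projections, which do not preserve positivity.
For those, Halperin (1962) gives convergence in norm, and Badea and Seifert (2016) and Reich and Zalas (2023) give rates.
These results concern the sum of the components.
Burkholder (1962) showed that powers of a general self-adjoint contraction can diverge almost everywhere, but we know of no earlier example for the components of backfitting.

We show that the difference between $D=2$ and $D\ge3$ is real and is measured by the exponent
$$
\alpha=\frac12-\frac1D .
$$
For $D\ge3$, the maximum of the population error over $L$ sweeps has worst-case $L_2$ norm of exact order $(\log L)^{\alpha}$, where the worst case is over all designs and all components of norm at most one.
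Under one fixed singular design the components diverge almost everywhere, whereas a joint density guarantees almost everywhere convergence.
The large errors also occur for penalized splines, with knots and penalties in the range considered by Yoshida and Naito.

Section 2 defines the sample and population algorithms.
Section 3 states the results, and Section 4 gives a bivariate example and the extremal design.
Section 5 discusses the scope of the results and the sources of the methods.
The proofs are collected in the Appendix.

\section{Model setting}

\subsection{Additive spline model}

The data are independent copies of $(Y,X_1,\ldots,X_D)$, where
$$
Y=f_1(X_1)+\cdots+f_D(X_D)+\varepsilon,\qquad E[\varepsilon\mid X_1,\ldots,X_D]=0,\qquad E[\varepsilon^2]<\infty .
$$
The design is the law $P$ of $(X_1,\ldots,X_D)$ on $[0,1]^D$, and $P_j$ is its $j$th marginal.
We always assume $f_j\in L_2(P_j)$ and $E[f_j(X_j)]=0$.
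The design is {\it identifiable} if centered square integrable functions with $\sum_ju_j(X_j)=0$ almost surely must all vanish.

Let $\vec B(x)$ be the vector of the $K_n+p$ $B$-splines of fixed degree $p$ on the knots $k/K_n$, $k\in\mathbb Z$, that are not identically zero on $(0,1)$.
Let $Z_j$ have rows $\vec B(x_{ij})'$, and let $Q$ be the difference penalty matrix of a fixed order.
The criterion of Marx and Eilers (1998) is
$$
\Big\|\vec y-\sum_jZ_j\vec b_j\Big\|^2+\sum_j\lambda_{jn}\vec b_j'Q\vec b_j,\qquad \lambda_{jn}\ge0 .
$$

\subsection{Backfitting algorithm}

If the matrices $\Lambda_j=Z_j'Z_j+\lambda_{jn}Q$ are invertible, the $\ell$th sweep is
\begin{equation}\label{sample}
\vec b_j^{(\ell)}=\Lambda_j^{-1}Z_j'\Big(\vec y-\sum_{i<j}Z_i\vec b_i^{(\ell)}-\sum_{i>j}Z_i\vec b_i^{(\ell-1)}\Big),\qquad j=1,\ldots,D.
\end{equation}
We write $\hat f_j^{(\ell)}=\vec B'\vec b_j^{(\ell)}$ for the run started at zero.
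The run started at $\vec b^{(0)}$ gives $\hat f_j^{(\ell)}+\hat e_j^{(\ell)}$, where the {\it influence of the initial value} $\hat e_j^{(\ell)}$ is obtained from (\ref{sample}) with $\vec y=\vec 0$.

The population algorithm starts at $f_j^{(0)}=0$ and uses $E[\,\cdot\mid X_j]$ as the $j$th smoother.
Its errors $e_j^{(\ell)}=f_j-f_j^{(\ell)}$ satisfy
\begin{equation}\label{pop}
e_j^{(0)}=f_j,\qquad
e_j^{(\ell)}(X_j)=-E\Big[\sum_{i<j}e_i^{(\ell)}(X_i)+\sum_{i>j}e_i^{(\ell-1)}(X_i)\,\Big|\,X_j\Big].
\end{equation}
Thus $e^{(\ell)}$ is also the population influence of the initial value $f=(f_1,\ldots,f_D)$.

\section{Asymptotic theory}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $D$ and may change between occurrences.
Whenever $n\to\infty$, the design and the components are fixed and
\begin{equation}\label{regime}
K_n\to\infty,\qquad K_n^2/n\to0,\qquad \lambda_{jn}=o(n/K_n).
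\end{equation}
The two algorithms are connected as follows.

\begin{proposition}\label{transfer}
Suppose that the marginals are uniform and (\ref{regime}) holds.
Then the $\Lambda_j$ are invertible with probability tending to one, and for each fixed $\ell$, $\hat f_j^{(\ell)}\to f_j^{(\ell)}$ in $L_2[0,1]$ in probability.
If the initial splines are the $L_2$ projections of $f_1,\ldots,f_D$, then $\hat e_j^{(\ell)}\to e_j^{(\ell)}$ in the same sense.
\end{proposition}

\subsection{The largest error over $L$ sweeps}

The upper bound needs no condition on the dependence between the covariates.

\begin{theorem}\label{upper}
Let $D\ge3$, $L\ge2$ and $1\le j\le D$.

(a) For every design,
$$
\int\max_{1\le\ell\le L}|e_j^{(\ell)}|^2\,dP_j\le C(\log L)^{2\alpha}\sum_{i=1}^DE[f_i(X_i)^2].
$$
If $P\ge L^{-1}P_1\otimes\cdots\otimes P_D$, the maximum may be replaced by the supremum over all $\ell\ge1$.

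(b) Fix any sample, number of knots and penalties for which all $\Lambda_i$ are invertible.
Let $\mu$ be a measure with $\int(\vec B'\vec b)^2d\mu\le n^{-1}\vec b'\Lambda_j\vec b$ for all $\vec b$, such as the empirical law of the $j$th covariate.
Then
$$
\int\max_{1\le\ell\le L}|\hat e_j^{(\ell)}|^2\,d\mu\le C(\log L)^{2\alpha}\,\frac1n\sum_{i=1}^D\vec b_i^{(0)\prime}\Lambda_i\vec b_i^{(0)}.
$$
\end{theorem}

This order is reached on at least half of the interval, even when all components are linear.

\begin{theorem}\label{lower}
Let $D\ge3$ and $f_1(x)=\cdots=f_D(x)=2x-1$.
For every sufficiently large $L$ there is a design with uniform marginals and a density $q$, constant on the cubes of a regular grid, such that $1/L\le q\le L$ and, for each $j$,
$$
\max_{1\le\ell\le L}|e_j^{(\ell)}(x)|\ge c(\log L)^{\alpha}
$$
on a set of Lebesgue measure at least $1/2$.
\end{theorem}

Theorem \ref{upper}(a) is therefore sharp both in the number of sweeps and in the lower bound for the density.
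Proposition \ref{transfer} carries the example over to splines.

\begin{corollary}\label{cor1}
Fix $L$ and the model of Theorem \ref{lower}, assume (\ref{regime}), and take the initial splines of Proposition \ref{transfer}.
With probability tending to one, each of
$$
\max_{1\le\ell\le L}|\hat f_j^{(\ell)}-f_j|\qquad\mbox{and}\qquad\max_{1\le\ell\le L}|\hat e_j^{(\ell)}|
$$
exceeds $c(\log L)^\alpha$ on a set of measure at least $1/3$.
In particular, the order in Theorem \ref{upper}(b) cannot be improved.
\end{corollary}

\subsection{Convergence at almost every point}

We now fix the design and let $\ell\to\infty$.
The case $D=2$ of part (b) below is the classical result quoted in Section 1.

\begin{theorem}\label{ae}
(a) For every design with $D\ge3$, $\sum_je_j^{(\ell)}(X_j)\to0$ almost surely, and
$e_j^{(\ell)}(x)=o((\log\ell)^\alpha\log\log\ell)$ for $P_j$-almost every $x$.

(b) Suppose that $D=2$, or that $P$ is absolutely continuous with respect to $P_1\otimes\cdots\otimes P_D$, as it is when there is a joint density.
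Then each $f_j^{(\ell)}$ converges $P_j$-almost everywhere.
The limit is $f_j$ if the design is identifiable.
\end{theorem}

For $D\ge3$, absolute continuity cannot be dropped from (b), and the exponent in (a) cannot be lowered.

\begin{theorem}\label{diverge}
Let $D\ge3$, $f_1(x)=\cdots=f_D(x)=2x-1$ and $0<\psi_\ell=o((\log\ell)^\alpha)$.
There is an identifiable design with uniform marginals and support $[0,1]^D$ such that, for every $j$, $f_j^{(\ell)}\to f_j$ in $L_2[0,1]$ but
$$
\limsup_{\ell\to\infty}\frac{|f_j^{(\ell)}(x)-f_j(x)|}{\psi_\ell}=\infty\qquad\mbox{for almost every }x.
$$
The design can be chosen so that, in addition, $\sup_\ell|f_j^{(\ell)}|=\infty$ almost everywhere, and it is then singular with respect to Lebesgue measure.
\end{theorem}

Under this design the fitted surface converges almost surely, although each of its components is almost surely unbounded.

\begin{corollary}\label{cor2}
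Take the design in the last sentence of Theorem \ref{diverge}, assume (\ref{regime}), and let $L_n\to\infty$.
For every $t>0$ and every $j$, the Lebesgue measure of $\{x:\max_{\ell\le L_n}|\hat f_j^{(\ell)}(x)|\le t\}$ tends to zero in probability.
\end{corollary}

\section{Examples}

\subsection{Two covariates}

Let $q(x_1,x_2)=1+\frac12(2x_1-1)(2x_2-1)$ and $f_j(x)=2x-1$.
Then (\ref{pop}) gives $e_1^{(\ell)}(x)=-6^{1-2\ell}(2x-1)$.
By Proposition \ref{transfer}, this is the limit of $\hat e_1^{(\ell)}$ as $n\to\infty$.
The rate $O_P(K_n^{1-2\ell})$ in Proposition 1 of Yoshida and Naito (2011) therefore does not hold in general.
Its proof treats $Z_1'Z_2$ as a band matrix, whereas here every entry has positive expectation.
In this example the initial value is forgotten only as the number of sweeps grows.

\subsection{The extremal design}

The design in Theorem \ref{lower} puts almost all of its mass on configurations in which the covariates carry the same label.
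A few rare configurations then determine which parts of the error are removed first.
These parts are built from the following vectors, where $\langle g,g'\rangle=\sum_hg(h)\overline{g'(h)}$.

\begin{proposition}\label{helix}
For $D\ge3$ and $N\ge2$ there are unit vectors $g_1,\ldots,g_N\in\mathbb C^N$ such that

(i) $\langle g_h,g_k\rangle\in e^{-\ii\pi/D}\mathbb R$ for $h<k$;

(ii) $g_1+\cdots+g_N=N^{1/D-1/2}(1,\ldots,1)$;

(iii) $|g_k(k)|\ge1/2$ for all but at most $C$ indices $k$.
\end{proposition}

Fix integers $N\ge R\ge2$, and put
$$
\zeta=e^{2\pi\ii/D},\qquad \nu=16N^5,\qquad J=\nu R^N,\qquad s_k=J^2R^k .
$$
We first let each covariate take finitely many levels.

\begin{enumerate}
\item[Step 1]
Let $(\theta_1,\theta_2)$ be uniform on $[0,1)^2$ and $\xi_0=(1-\theta_1^2)^{1/2}e^{2\pi\ii\theta_2}$.
Define $\xi$ in the same way after rounding $\theta_1,\theta_2$ down to multiples of $1/(4N^2)$.
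Let $\Omega$ consist of the $\nu$ triples formed by an index $h\in\{1,\ldots,N\}$ and the two rounded values, with the uniform law.
Define $d_k=(d_{k,1},\ldots,d_{k,D})$ on $\Omega$ by
$$
d_{k,j}=\sqrt N\re\{\zeta^j\xi g_k(h)\}.
$$
Then $\sum_jd_{k,j}=0$. Since $\ii\xi$ has the same law as $\xi$, each $d_{k,j}$ is centered.

\item[Step 2]
For tuples of functions on $\Omega$ put
$\tau_0(d,u)=\nu^{-1}\sum_{\omega}\sum_{i\le j}d_i(\omega)u_j(\omega)$.
The functional $\tau_0(d_k,\cdot)$ does not involve $u_D$.
For each $j$, the coefficients of the $u_j(\omega)$ have sum zero and absolute sum at most $D$.
Round their partial sums to the nearest multiples of $1/J$.
This preserves the zero sum and changes each coefficient by at most $1/J$.
The resulting functional can be written as
$$
\phi_k(u)=\frac1J\sum_{t=1}^{r}\{u_{j_t}(\omega_t^+)-u_{j_t}(\omega_t^-)\},\qquad r=D^2J,\quad j_t<D,
$$
after padding with terms in which $\omega_t^+=\omega_t^-$.

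\item[Step 3]
Every covariate has the levels in $\Omega$.
Separately for each $k$, give covariate $D$ new levels $a_1,\ldots,a_r$, and set $a_0=a_r$.
For each $t$, give a new level $a_t'$ to one covariate $j_t'\notin\{j_t,D\}$; this is possible because $D\ge3$.
Let $z_t^+$ have entries $(\omega_t^+,a_t',a_{t-1})$ and $z_t^-$ have entries $(\omega_t^-,a_t',a_t)$ in positions $(j_t,j_t',D)$.
Their other entries equal a fixed element of $\Omega$.
We call these $2r$ tuples the $k$th cycle.

\item[Step 4]
Spread mass $s_k^{-2}$ uniformly over the $k$th cycle, $k=1,\ldots,N$, and mass $J^{-8}$ uniformly over all tuples of levels.
These masses add up to some $\epsilon\le J^{-4}$.
Spread the remaining mass uniformly over the tuples $(\omega,\ldots,\omega)$, $\omega\in\Omega$.

\item[Step 5]
Represent the levels of covariate $j$ by consecutive subintervals of $[0,1]$, with lengths equal to their marginal masses.
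The levels in $\Omega$ come first, in increasing order of $\re(\zeta^j\xi)$.
Spread the mass of each tuple uniformly over its box.
\end{enumerate}

We shall prove that backfitting started from the error $\sum_kd_k$ removes $d_k$, up to a small remainder, after about $s_k^2$ sweeps.
On $\Omega$ the sum is bounded by $N^{1/D}$, while at most points one summand is of order $N^{1/2}$.
The ratio of these sizes is $N^\alpha$.

\section{Discussion}

The exponent has a geometric source.
Slowly decaying errors nearly satisfy $e_1+\cdots+e_D=0$, so they form the sides of a closed $D$-gon.
The antisymmetric part of a sweep measures its signed area.
The isoperimetric constant for $D$-gons is proportional to $\cot(\pi/D)=\tan(\pi\alpha)$, which vanishes only for $D=2$.
The factors $\zeta^j$ in Section 4.2 give the regular polygon.

Several ideas are adapted from earlier work.
The comparison of iterates with nested projections follows the comparison of ergodic averages with martingales in Jones et al.\ (1998), and the chaining is that of Rademacher and Menshov.
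Widely separated decay rates on a conditional basis are a familiar source of counterexamples; see Baillon and Cl\'ement (1991), the related example of McIntosh (1972), and the logarithmic estimates of Schwenninger (2016).
Proposition \ref{helix} uses the covariance of analytic fractional Brownian motion (Unterberger (2009)).
Step 3 is in the spirit of the encodings of linear equations in Kyng and Zhang (2017).
The argument by sections in Theorem \ref{ae} is of the kind used for sum spaces by R\"uschendorf and Thomsen (1998).

The sweep at which a large error occurs depends on the point.
Our lower bounds therefore concern the path of the algorithm, and they do not contradict asymptotic normality of the fully iterated estimator under a regular design.
We have not quantified the sample size in Corollary \ref{cor1}.
Although the maximal inequality is sharp up to constants, a factor $\log\log\ell$ separates Theorems \ref{ae}(a) and \ref{diverge}.

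\section*{Appendix}

Let $H_1,\ldots,H_D$ be closed subspaces of a real Hilbert space.
On $\mathcal H=H_1\times\cdots\times H_D$, with $\|u\|^2=\sum_j\|u_j\|^2$, define
$$
Su=\sum_ju_j,\qquad A=S^*S,\qquad \tau(u,w)=\langle Tu,w\rangle=\sum_{i\le j}\langle u_i,w_j\rangle .
$$
Then $\|A\|\le D$, $\|T\|\le D$ and $T+T^*=I+A$.
In particular $\tau(u,u)\ge\|u\|^2/2$, so $T$ is invertible.
A sweep replaces each $u_j$ in turn by minus the projection onto $H_j$ of the sum of the other components.
Its output $u'$ satisfies $Tu'+(A-T)u=0$, so the sweep operator is
$$
M=I-T^{-1}A .
$$

For (\ref{pop}), let $H_j$ consist of the square integrable functions of $X_j$. Then $e^{(\ell)}=M^\ell f$.
A sweep preserves centering, so we may equally use the centered functions.
For (\ref{sample}) with $\vec y=\vec0$, let $H_j\subset\mathbb R^n\times(\mathbb R^{K_n+p})^D$ consist of the vectors
$$
n^{-1/2}(Z_j\vec b;\ \vec0,\ldots,(\lambda_{jn}Q)^{1/2}\vec b,\ldots,\vec0),
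$$
with the penalty in the $j$th slot.
Such a vector has squared norm $n^{-1}\vec b'\Lambda_j\vec b$.

\begin{lemma}\label{smooth}
For $\ell\ge0$,
\begin{equation}\label{ritt}
\|M^\ell\|\le C,\qquad\|M^{\ell+1}-M^\ell\|\le\frac C{\ell+1},\qquad\|SM^\ell\|\le\frac C{\sqrt{\ell+1}},
\end{equation}
and $M^\ell u$ converges in norm to an element of $\ker S$.
For every $d\in\mathcal H$,
\begin{equation}\label{stay}
\|M^{\ell+1}d-M^\ell d\|\le\frac{C\|Sd\|}{\sqrt{\ell+1}},\qquad\|M^\ell d-d\|\le C\sqrt\ell\,\|Sd\|.
\end{equation}
If $|\tau(d,w)|\le s\|Sw\|+\eta\|w\|$ for all $w$, then
\begin{equation}\label{die}
\|M^\ell d\|\le C\{s(\ell+1)^{-1/2}+\eta\}.
\end{equation}
\end{lemma}

\pf{Lemma \ref{smooth}}
Complexify the spaces. For $|z|>1$ we have $\re(z-1)^{-1}>-1/2$, so the Hermitian part of $T+A/(z-1)$ is at least $I/2$.
Since $z-M=(z-1)T^{-1}\{T+A/(z-1)\}$,
$$
\|(z-M)^{-1}\|\le2D/|z-1|,\qquad|z|>1.
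$$
By the theorem of Lyubich (1999) and Nagy and Zem\'anek (1999), a bounded operator with such a resolvent bound has $\sup_\ell\|M^\ell\|<\infty$ and $\sup_\ell(\ell+1)\|M^{\ell+1}-M^\ell\|<\infty$.
These suprema are bounded in terms of $D$ alone, since otherwise a direct sum of a sequence of sweep operators would contradict the theorem.
The third bound follows from $\|SM^\ell u\|^2=\tau((I-M)M^\ell u,M^\ell u)$.

By the mean ergodic theorem, $\mathcal H$ is the direct sum of $\ker(I-M)=\ker S$ and the closure of the range of $I-M$.
On the second summand, $M^\ell\to0$ strongly by (\ref{ritt}).

The sweep in reverse order is $\tilde M=I-(T^*)^{-1}A$.
It also satisfies (\ref{ritt}), and $\tau(Mu,w)=\tau(u,\tilde Mw)$. Hence
$$
\tau(M^\ell d-M^{\ell+1}d,w)=\langle Sd,S\tilde M^\ell w\rangle,\qquad\tau(M^\ell d,w)=\tau(d,\tilde M^\ell w).
$$
As $\|v\|\le2\sup_{\|w\|=1}\tau(v,w)$, these identities give (\ref{die}) and the first bound in (\ref{stay}).
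Summation gives the second. $\Box$

\begin{lemma}\label{angle}
There is a real antisymmetric bilinear form $\sigma$ on $\mathcal H$, of norm at most $\tan(\pi\alpha)$, such that $\beta(u,w)=\langle u,w\rangle+\sigma(u,w)$ satisfies
$$
|2\tau(u,w)-\beta(u,w)|\le C(\|Su\|\|w\|+\|u\|\|Sw\|).
$$
\end{lemma}

\pf{Lemma \ref{angle}}
Let $G_{ji}=\sgn(j-i)$ and $\Pi=I_D-\vec1\vec1'/D$. We have
$$
2\tau(u,w)=\langle u,w\rangle+\langle Su,Sw\rangle+\sum_{i,j}G_{ji}\langle u_i,w_j\rangle .
$$
Put $\sigma(u,w)=\sum_{i,j}(\Pi G\Pi)_{ji}\langle u_i,w_j\rangle$.
The stated inequality follows from $G-\Pi G\Pi=(I_D-\Pi)G+\Pi G(I_D-\Pi)$.
If $z^D=1$ and $z\ne1$, then
$$
\sum_{i=1}^DG_{ji}z^i=\frac{z+1}{z-1}z^j-\frac{2z}{z-1}.
$$
The antisymmetric matrix $\Pi G\Pi$ thus has eigenvalues $0$ and $-\ii\cot(\pi h/D)$, $1\le h<D$.
Its norm is $\cot(\pi/D)=\tan(\pi\alpha)$. $\Box$

\begin{lemma}\label{sector}
Let $D\ge3$. If $d_1,\ldots,d_N\in\mathcal H$ satisfy $\beta(d_h,d_k)=0$ for $h<k$, then
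$$
\sum_k\|d_k\|^2\le CN^{2\alpha}\Big\|\sum_kd_k\Big\|^2 .
$$
\end{lemma}

\pf{Lemma \ref{sector}}
The tails $t_k=\sum_{h\ge k}d_h$ satisfy $\|t_k\|^2=\beta(t_1,t_k)$, so $\|t_k\|\le C\|t_1\|$.
Consider the real polynomial
$$
F(z)=\sum_{h\ge k}z^{h-k}\beta(d_h,d_k).
$$
We may assume that $F(0)=\sum_k\|d_k\|^2$ is positive.
For $|z|=1$ write $\sum_kz^kd_k=v+\ii w$ with $v,w\in\mathcal H$.
Since the terms with $h<k$ vanish,
$$
F(z)=\|v\|^2+\|w\|^2+2\ii\sigma(w,v).
$$
The harmonic functions $\tan(\pi\alpha)\re F\pm\im F$ are therefore nonnegative on the unit circle, and positive inside it.
So $|\arg F|<\pi\alpha$ in the open disc, and $\re F^{1/(2\alpha)}$ is a positive harmonic function there.
Harnack's inequality at $x=N/(N+1)$ gives $F(0)\le(2N+1)^{2\alpha}F(x)$.
Finally,
$$
F(x)=\beta\Big(\sum_hx^hd_h,\sum_kx^{-k}d_k\Big)\le C\|t_1\|^2
$$
by summation by parts, because the sequences $x^k$ and $x^{-k}$, $k\le N$, are monotone and lie in $[1/e,e]$. $\Box$

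\medskip
We turn to the results of Sections 3 and 4.

\pf{Proposition \ref{transfer}}
Here constants may also depend on $p$ and the order of the penalty.
On each knot interval, the $p+1$ active $B$-splines are a rescaling of one fixed basis of the polynomials of degree at most $p$.
Hence $c\|\vec b\|^2\le K_n\int_0^1(\vec B'\vec b)^2dx\le C\|\vec b\|^2$.
Pass to an $L_2[0,1]$-orthonormal basis of the spline space.
Since $\|\vec B(x)\|\le1$, the vector of new basis functions has squared length at most $CK_n$ at every point.
Let $\Pi_n$ be the orthogonal projection onto the spline space. It converges strongly to the identity.

In this basis, $n^{-1}\lambda_{jn}Q$ has norm at most $C\lambda_{jn}K_n/n\to0$.
The mean of $n^{-1}Z_j'Z_i$ represents $g\mapsto\Pi_nE[g(X_i)\mid X_j]$, which is the identity if $i=j$.
Its mean squared deviation in Frobenius norm is at most $CK_n^2/n$.
Likewise, $n^{-1}Z_j'\vec y$ has mean $\Pi_nE[Y\mid X_j]$ and mean squared deviation at most $CK_nE[Y^2]/n$.
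In particular,
\begin{equation}\label{gram}
\|n^{-1}\Lambda_j-I\|\to0\quad\mbox{in probability}
\end{equation}
in this basis.
Both assertions follow by induction over the $D\ell$ updates in (\ref{sample}). $\Box$

\pf{Proposition \ref{helix}}
Let $\gamma=2/D<1$.
Start with the functions $t\mapsto e^{-\ii kt}-e^{-\ii(k-1)t}$ in $L_2((0,\infty),t^{-1-\gamma}dt)$, divided by their common norm.
Let $W$ be their Gram matrix. The formula
$$
\int_0^\infty(1-e^{\ii xt})t^{-1-\gamma}dt=\gamma^{-1}\Gamma(1-\gamma)e^{-\ii\pi/D}x^\gamma,\qquad x\ge0,
$$
shows that their sum has norm $N^{1/D}$ and that, for $m\ge1$,
$$
W_{h,h+m}=\frac{e^{-\ii\pi/D}}{2\cos(\pi/D)}\{(m+1)^\gamma-2m^\gamma+(m-1)^\gamma\}.
$$
The terms in braces are negative and sum to $-1$ over $m\ge1$.
Hence $\|W\|\le1+1/\cos(\pi/D)\le3$.
The rows $\tilde g_k$ of $W^{1/2}$ have Gram matrix $W$.
Since $W^{1/2}-W/\sqrt3$ is positive semidefinite, $\tilde g_k(k)\ge1/\sqrt3$.

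The vectors $\sum_k\tilde g_k$ and $N^{1/D-1/2}(1,\ldots,1)$ have equal norms.
Choose a unitary $V$ that maps the first to the second and is the identity on the orthogonal complement of a two-dimensional subspace.
Then $g_k=V\tilde g_k$ satisfies (i) and (ii). Moreover,
$$
\sum_k\|g_k-\tilde g_k\|^2\le\|W\|\,\|V-I\|_F^2\le24,
$$
which gives (iii) because $1/\sqrt3>1/2$. $\Box$

\pf{Theorem \ref{upper}}
Let $u\in\mathcal H$ be the initial tuple, scaled so that $\|u\|=1$.
For $k\ge0$, let $\mathcal H_k$ be the spectral subspace of $A$ for $[0,D4^{-k}]$.
These subspaces decrease from $\mathcal H_0=\mathcal H$.
By the Lax--Milgram theorem there are $v_k,\tilde v_k\in\mathcal H_k$, of norm at most $C$, with
$$
\tau(v_k,w)=\tau(u,w),\qquad\beta(\tilde v_k,w)=2\tau(u,w),\qquad w\in\mathcal H_k .
$$
Note that $v_0=u$.
Since $\|Sw\|\le\sqrt D\,2^{-k}\|w\|$ on $\mathcal H_k$, Lemma \ref{angle} applied to $v_k$ and $w=\tilde v_k-v_k$ gives $\|\tilde v_k-v_k\|\le C2^{-k}$.

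For $k_0<\cdots<k_N$, the vectors $\tilde v_{k_0}-\tilde v_{k_1},\ldots,\tilde v_{k_{N-1}}-\tilde v_{k_N},\tilde v_{k_N}$ satisfy the hypothesis of Lemma \ref{sector}.
Indeed, $\beta(\tilde v_{k_{i-1}}-\tilde v_{k_i},\cdot)$ vanishes on $\mathcal H_{k_i}$, which contains all later vectors in the list.
Consequently,
\begin{equation}\label{var}
\sum_{i=1}^N\|v_{k_{i-1}}-v_{k_i}\|^2\le CN^{2\alpha}.
\end{equation}

We next compare the iterates with the $v_k$.
Put $\delta_k=v_k-v_{k+1}$.
The functional $\tau(\delta_k,\cdot)$ vanishes on $\mathcal H_{k+1}$, and the part of $w$ orthogonal to $\mathcal H_{k+1}$ has norm at most $2^{k+1}\|Sw\|$. Thus
$$
\|S\delta_k\|\le C2^{-k}\|\delta_k\|,\qquad|\tau(\delta_k,w)|\le C2^k\|\delta_k\|\|Sw\|.
$$
We claim that, for $m\ge0$,
\begin{equation}\label{block}
\Delta_m:=\|M^{4^m}u-v_m\|+\sum_{4^m\le\ell<4^{m+1}}\|M^{\ell+1}u-M^\ell u\|\le C\sum_{k\ge0}2^{-|k-m|}\|\delta_k\|.
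\end{equation}
To see this, write
$$
M^\ell u-v_m=\sum_{k<m}M^\ell\delta_k+\sum_{m\le k<h}(M^\ell-I)\delta_k+(M^\ell-I)v_h .
$$
The last term tends to zero as $h\to\infty$, by (\ref{stay}).
A term with $k\ge m$ contributes at most $C2^{m-k}\|\delta_k\|$ to $\Delta_m$, again by (\ref{stay}).
For $k<m$ and $\ell\ge4^m$, (\ref{die}) bounds both $\|M^\ell\delta_k\|$ and $\|M^{\lfloor\ell/2\rfloor}\delta_k\|$ by $C2^{k-m}\|\delta_k\|$.
Applying $(M-I)M^{\lceil\ell/2\rceil}$ to the second vector gives
$\|M^{\ell+1}\delta_k-M^\ell\delta_k\|\le C4^{-m}2^{k-m}\|\delta_k\|$.
This proves (\ref{block}).

Let $N=2^h$ be the least power of two with $4^N>DL$, so that $N\le C\log L$.
By (\ref{var}), any $N$ consecutive terms $\|\delta_k\|^2$ sum to at most $CN^{2\alpha}$.
Minkowski's inequality and (\ref{block}) then give $\sum_{m<N}\Delta_m^2\le CN^{2\alpha}$.

For $v\in\mathcal H$, let $[v]$ be its $j$th component, regarded as a function in $L_2(P_j)$ in case (a) and in $L_2(\mu)$ in case (b).
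This map is a linear contraction. Hence
$$
\Big\|\max_{1\le\ell<4^N}|[M^\ell u]|\Big\|\le\Big\|\max_{m<N}|[v_m]|\Big\|+\Big(\sum_{m<N}\Delta_m^2\Big)^{1/2}.
$$
The binary expansion of $m$ yields
$$
\max_{m<N}|[v_m]|\le|[u]|+\sum_{i=1}^h\Big(\sum_{k=1}^{2^i}[v_{k2^{h-i}}-v_{(k-1)2^{h-i}}]^2\Big)^{1/2}.
$$
By (\ref{var}), the right side has norm at most $1+C\sum_{i\le h}2^{i\alpha}\le CN^\alpha$, since $\alpha>0$.
This proves both inequalities.

If $P\ge L^{-1}P_1\otimes\cdots\otimes P_D$, work with centered functions.
Then $A\ge L^{-1}I$, so $v_k=\delta_k=0$ for $k\ge N$.
Now (\ref{block}) gives $\sum_{m\ge0}\Delta_m^2\le C\sum_{k<N}\|\delta_k\|^2\le CN^{2\alpha}$, and the same argument covers all $\ell\ge1$. $\Box$

\pf{Theorem \ref{lower}}
We use the construction of Section 4.2, beginning with the finite design of Step 4.
Until $R$ is chosen, the constants depend on neither $R$ nor $N$.
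Since $E[\xi^2]=0$,
$$
\tau_0(d_h,d_k)=\tfrac12E[|\xi|^2]\re\{\kappa\langle g_h,g_k\rangle\},\qquad
\kappa=\sum_{i\le j}\zeta^{i-j}=\frac{De^{\ii\pi/D}}{2\ii\sin(\pi/D)}.
$$
Thus $\tau_0(d_h,d_k)$ is bounded by $C$, and it vanishes for $h<k$ by Proposition \ref{helix}(i).
The rounding in Step 2 gives
\begin{equation}\label{round}
|\phi_k(u)-\tau_0(d_k,u)|\le R^{-N}\sum_j\frac1\nu\sum_{\omega\in\Omega}|u_j(\omega)|.
\end{equation}

On the $k$th cycle, the values at the new levels cancel in the alternating sum:
\begin{equation}\label{cycle}
\sum_{t=1}^r\{Su(z_t^+)-Su(z_t^-)\}=J\phi_k(u).
\end{equation}
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{detect}
|\phi_k(u)|\le2D^2s_k\|Su\|.
\end{equation}
Conversely, any $u$ given on $\Omega$ can be extended to the new levels so that
$Su(z_t^\pm)=\pm\phi_k(u)/(2D^2)$ on the $k$th cycle, for every $k$.
Set $u_D(a_0)=0$ and solve the equations at $z_1^+,z_1^-,\ldots,z_r^+$ successively for the values at $a_1',a_1,\ldots,a_r'$.
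The remaining equation holds by (\ref{cycle}).
The new values are bounded by $CJ\max_{j,\omega}|u_j(\omega)|$.
Extend each $d_k$ in this way, so that $|d_{k,j}|\le CJ\sqrt N$ at every level.

Since $Sd_k=0$ on the tuples $(\omega,\ldots,\omega)$,
\begin{equation}\label{energy}
\|Sd_k\|^2\le\sum_{h=1}^Ns_h^{-2}\phi_h(d_k)^2+CNJ^{-6}\le Cs_k^{-2}.
\end{equation}
Here we used $NJ^{-6}\le s_N^{-2}$ and (\ref{round}), which bounds $|\phi_h(d_k)|$ by $CR^{-N}$ for $h<k$ and by $C$ for $h\ge k$.
Next, the part of the design with mass $\epsilon$ contributes at most $CJ\sqrt{N\epsilon}\,\|w\|\le CR^{-N}\|w\|$ to $|\tau(d_k,w)|$.
The rest contributes $(1-\epsilon)\tau_0(d_k,w)$. By (\ref{round}) and (\ref{detect}),
\begin{equation}\label{dual}
|\tau(d_k,w)|\le Cs_k\|Sw\|+CR^{-N}\|w\|.
\end{equation}

Let $\ell_k=s_ks_{k+1}$ for $0\le k\le N$.
Lemma \ref{smooth}, (\ref{energy}) and (\ref{dual}) give
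\begin{align*}
\|M^{\ell_k}d_h-d_h\|&\le CR^{k-h+1/2}&&(h>k),\\
\|M^{\ell_k}d_h\|&\le C(R^{h-k-1/2}+R^{-N})&&(h\le k).
\end{align*}
Since $NR^{-N}\le R^{-1}$, the tuple $u=\sum_hd_h$ satisfies
\begin{equation}\label{track}
\Big\|M^{\ell_k}u-\sum_{h>k}d_h\Big\|\le CR^{-1/2}.
\end{equation}

Now pass to the design of Step 5, whose marginals are uniform.
On functions that are constant on the level intervals, $M$ acts as in the finite design, so (\ref{track}) remains valid.
The variable $\xi_0$ is distributed as the projection of a uniform point of the unit sphere onto the equatorial plane.
By Archimedes' theorem, $\re(z\xi_0)$ is uniform on $[-|z|,|z|]$ for every $z\in\mathbb C$.
Also $|\xi-\xi_0|\le C/N$, so the quantile function of $\re(\zeta^j\xi)$ is within $C/N$ of $2x-1$.

By Proposition \ref{helix}(ii), $u_j=N^{1/D}\re(\zeta^j\xi)$ on $\Omega$.
The endpoints of the corresponding intervals are within $\epsilon$ of the successive multiples of $1/\nu$.
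Hence $|u_j-N^{1/D}f_j|\le CN^{1/D-1}$ on these intervals.
The other intervals have total length at most $J^{-4}$, and $|u_j|\le CJN^{3/2}$ on them.
It follows that $\|u-N^{1/D}f\|\le CN^{-1/2}\le CR^{-1/2}$.
By (\ref{ritt}) and (\ref{track}),
\begin{equation}\label{final}
N^{1/D}e^{(\ell_k)}=\sum_{h>k}d_h+\rho_k,\qquad\|\rho_k\|\le CR^{-1/2},\qquad0\le k\le N.
\end{equation}

Fix $j$. If $|g_h(h)|\ge1/2$, then $|\re\{\zeta^j\xi_0g_h(h)\}|\ge1/8$ with probability at least $3/4$.
By Proposition \ref{helix}(iii), for large $N$ we have $\max_h|d_{h,j}|\ge\sqrt N/10$ on a set of measure at least $2/3$.
By Chebyshev's inequality, $\max_k|\rho_{k,j}|>\sqrt N/40$ on a set of measure at most $C/R$.
Choose $R$, depending only on $D$, so that $C/R\le1/6$.
Subtracting consecutive equations in (\ref{final}) now gives
$$
\max_{0\le k\le N}|e_j^{(\ell_k)}|\ge N^{\alpha}/40
$$
on a set of measure at least $1/2$.

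All masses are rational, so the density is constant on the cubes of a regular grid.
For large $N$, each covariate has at most $\nu+Nr\le J^2$ levels, and each tuple has mass at least $J^{-8-2D}$.
Thus $J^{-C}\le q\le J^C$, while $\ell_N\le J^7$ and $\log J\le CN$.
Taking $N=\lfloor c\log L\rfloor$ with $c$ small enough completes the proof. $\Box$

\pf{Theorem \ref{ae}}
Splitting the power of $M$ into two halves in (\ref{ritt}) gives $\|S(M^{\ell+1}-M^\ell)\|\le C(\ell+1)^{-3/2}$; this residual estimate also follows from Reich and Zalas (2023).
The bound is summable, so $Se^{(\ell)}$ converges almost surely. Its limit is zero by (\ref{ritt}).
For $D\ge3$, Theorem \ref{upper} shows that
$$
\sum_{m\ge1}m^{-2}2^{-2m\alpha}\max_{1\le\ell\le\exp(2^m)}|e_j^{(\ell)}|^2
$$
is integrable. Its terms tend to zero almost everywhere, which proves (a).

For (b), let $e^{(\infty)}\in\ker S$ be the limit in Lemma \ref{smooth}.
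It is centered, so it vanishes if the design is identifiable.

If $D=2$, write $E_j=E[\,\cdot\mid X_j]$.
Then $e_2^{(\ell)}=(E_2E_1)^\ell f_2$ and $e_1^{(\ell)}=-(E_1E_2)^{\ell-1}E_1f_2$.
Burkholder and Chow (1961) proved that the powers of a product of two conditional expectations converge almost surely on every square integrable variable.

Suppose instead that $P\ll P_1\otimes\cdots\otimes P_D$.
Choose Borel versions of $u^{(\ell)}=e^{(\ell)}-e^{(\infty)}$.
The set $\mathcal E=\{x:\sum_iu_i^{(\ell)}(x_i)\to0\}$ has $P(\mathcal E)=1$.
Fix all coordinates except the $j$th, and suppose that the resulting section of $\mathcal E$ has positive $P_j$-measure.
On this section $u_j^{(\ell)}+c_\ell\to0$ for some numbers $c_\ell$.
Since $u_j^{(\ell)}\to0$ in measure, we must have $c_\ell\to0$, and so $u_j^{(\ell)}\to0$ throughout the section.
By Fubini's theorem,
\begin{equation}\label{fubini}
(P_1\otimes\cdots\otimes P_D)\big(\mathcal E\cap\{x:u_j^{(\ell)}(x_j)\not\to0\}\big)=0 .
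\end{equation}
Absolute continuity has not been used so far.
It implies that this set is also $P$-null, which proves (b). $\Box$

\pf{Theorem \ref{diverge}}
Replacing $\psi_\ell$ by $\max(1,\psi_1,\ldots,\psi_\ell)$, we may assume that it is nondecreasing and at least one.
We take designs from Theorem \ref{lower} for integers $L_1,L_2,\ldots$.
Let the $m$th have $G_m\ge2$ grid cells per coordinate and errors $e_{m,j}^{(\ell)}$.
Put $w_m=(G_1\cdots G_{m-1})^{-1}$, with $w_1=1$, and choose $L_m$ inductively so that
$$
c\,w_m(\log L_m)^\alpha\ge m\psi_{L_m},
$$
where $c$ is the constant of Theorem \ref{lower}.

Let $U^m\in\{0,\ldots,G_m-1\}^D$ be the index of a grid cube drawn from the $m$th design, independently over $m$. Define
$$
X_j=\sum_{m\ge1}w_{m+1}U_j^m .
$$
Each $X_j$ is uniform and almost surely determines its digits $U_j^m$.
Every value of $(U^1,\ldots,U^m)$ has positive probability, so the support is $[0,1]^D$.

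Suppose that $\sum_ju_j(X_j)=0$ with centered square integrable $u_j$.
By independence, $E[u_j(X_j)\mid U^1,\ldots,U^m]$ is a function of $U_j^1,\ldots,U_j^m$ alone.
These $D$ functions sum to zero for every combination of their arguments, so each is constant, and hence zero.
Martingale convergence gives $u_j=0$.
The design is therefore identifiable, and $\|e^{(\ell)}\|\to0$ by Lemma \ref{smooth}.

Let $\bar f_m(k)=(2k+1)/G_m-1$ be the average of $2x-1$ over the $k$th cell.
Then $2X_j-1=\sum_mw_m\bar f_m(U_j^m)$, and the summands are orthogonal.
For $\ell\ge1$, $e_{m,j}^{(\ell)}$ is constant on cells and is unchanged if the components are replaced by their cell averages.
Independence also gives $E[g(U_i^m)\mid X_j]=E[g(U_i^m)\mid U_j^m]$ for every $g$.
By linearity and continuity of $M$,
$$
e_j^{(\ell)}(X_j)=\sum_mw_me_{m,j}^{(\ell)}(U_j^m),\qquad\ell\ge1.
$$

The events $\mathcal A_m=\{w_m\max_{1\le\ell\le L_m}|e_{m,j}^{(\ell)}(U_j^m)|\ge m\psi_{L_m}\}$ are independent and have probability at least $1/2$.
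Almost surely, infinitely many occur.
Let $\ell(m)$ be the first sweep attaining the maximum in $\mathcal A_m$; it depends only on $U_j^m$.
For each fixed $\ell$, the series with its $m$th term removed is independent of $U_j^m$, and its $L_2$ norm is at most $C$ by (\ref{ritt}).
At $\ell=\ell(m)$ it therefore exceeds $m/2$ in absolute value with probability at most $C/m^2$.
Almost surely this happens only finitely often.

Hence $|e_j^{(\ell(m))}(X_j)|\ge m\psi_{\ell(m)}/2$ for infinitely many $m$.
This proves the stated divergence, and also unboundedness because $\psi_\ell\ge1$.
Finally, (\ref{fubini}) now shows that $\mathcal E$ has Lebesgue measure zero, while $P(\mathcal E)=1$.
The design is thus singular. $\Box$

\pf{Corollaries \ref{cor1} and \ref{cor2}}
For fixed $L$, Proposition \ref{transfer} shows that the maxima over $\ell\le L$ converge to their population counterparts in $L_2[0,1]$ in probability.
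Chebyshev's inequality gives the first assertion of Corollary \ref{cor1}, with half the constant of Theorem \ref{lower}.
By (\ref{gram}), half of Lebesgue measure is admissible in Theorem \ref{upper}(b) with probability tending to one, and $n^{-1}\sum_i\vec b_i^{(0)\prime}\Lambda_i\vec b_i^{(0)}\to D/3$ in probability.
This gives sharpness.

For Corollary \ref{cor2}, fix $\eta>0$.
By Theorem \ref{diverge} there is an $L$ with $\max_{\ell\le L}|f_j^{(\ell)}|>2t$ outside a set of measure $\eta$.
Apply the same convergence with this $L$, use $L_n\ge L$ for large $n$, and let $\eta\to0$. $\Box$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Badea, C. and Seifert, D. (2016). Ritt operators and convergence in the method of alternating projections. {\it J. Approx. Theory} {\bf 205}, 133--148.
\item Baillon, J.-B. and Cl\'ement, P. (1991). Examples of unbounded imaginary powers of operators. {\it J. Funct. Anal.} {\bf 100}, 419--434.
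\item Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. {\it J. Amer. Statist. Assoc.} {\bf 80}, 580--598.
\item Buja, A., Hastie, T. and Tibshirani, R. (1989). Linear smoothers and additive models. {\it Ann. Statist.} {\bf 17}, 453--510.
\item Burkholder, D. L. (1962). Semi-Gaussian subspaces. {\it Trans. Amer. Math. Soc.} {\bf 104}, 123--131.
\item Burkholder, D. L. and Chow, Y. S. (1961). Iterates of conditional expectation operators. {\it Proc. Amer. Math. Soc.} {\bf 12}, 490--495.
\item Delyon, B. and Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. {\it Bull. Soc. Math. France} {\bf 127}, 25--41.
\item Halperin, I. (1962). The product of projection operators. {\it Acta Sci. Math. (Szeged)} {\bf 23}, 96--99.
\item Jones, R. L., Kaufman, R., Rosenblatt, J. M. and Wierdl, M. (1998). Oscillation in ergodic theory. {\it Ergodic Theory Dynam. Systems} {\bf 18}, 889--935.
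\item Kyng, R. and Zhang, P. (2017). Hardness results for structured linear systems. {\it Proc. 58th IEEE Symposium on Foundations of Computer Science}.
\item Lyubich, Yu. (1999). Spectral localization, power boundedness and invariant subspaces under Ritt's type condition. {\it Studia Math.} {\bf 134}, 153--167.
\item Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. {\it Ann. Statist.} {\bf 27}, 1443--1490.
\item Marx, B. D. and Eilers, P. H. C. (1998). Direct generalized additive modeling with penalized likelihood. {\it Comput. Statist. Data Anal.} {\bf 28}, 193--209.
\item McIntosh, A. (1972). On the comparability of $A^{1/2}$ and $A^{*1/2}$. {\it Proc. Amer. Math. Soc.} {\bf 32}, 430--434.
\item Nagy, B. and Zem\'anek, J. (1999). A resolvent condition implying power boundedness. {\it Studia Math.} {\bf 134}, 143--151.
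\item Reich, S. and Zalas, R. (2023). Polynomial estimates for the method of cyclic projections in Hilbert spaces. arXiv:2205.13843.
\item R\"uschendorf, L. and Thomsen, W. (1998). Closedness of sum spaces and the generalized Schr\"odinger problem. {\it Theory Probab. Appl.} {\bf 42}, 483--494.
\item Schwenninger, F. (2016). On measuring unboundedness of the $H^\infty$-calculus for generators of analytic semigroups. {\it J. Funct. Anal.} {\bf 271}; arXiv:1502.01535.
\item Stein, E. M. (1961). On the maximal ergodic theorem. {\it Proc. Nat. Acad. Sci. U.S.A.} {\bf 47}, 1894--1897.
\item Unterberger, J. (2009). Stochastic calculus for fractional Brownian motion with Hurst exponent $H>1/4$: a rough path method by analytic extension. {\it Ann. Probab.} {\bf 37}, 565--614.
\item Yoshida, T. and Naito, K. (2011). Asymptotics for penalized additive $B$-spline regression. arXiv:1104.5136.
\end{list}

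\end{document}
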